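# A short proof of the convergence rates of thresholding pilot estimators with incomplete heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wang obtained spectral and Frobenius convergence rates, in probability and in expectation, for a thresholding pilot estimator of a sparse covariance matrix. We derive all six of their bounds from one deterministic inequality, which holds for every sample, including those on which the pilot estimator fails. The bounds in probability are then immediate, and those in expectation need one application of the Cauchy–Schwarz inequality. For the generalized Huber and truncated mean estimators, the argument also removes the requirement that the dimension grow polynomially with the sample size.

**Keywords:** sparse covariance matrix; missing data; pilot estimator; adaptive thresholding

**Mathematics Subject Classification:** 62H12

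## 1. Introduction

Consider i.i.d. copies $\mathbf X_1,\dots,\mathbf X_n$ of a random vector $\mathbf X=(X_1,\dots,X_p)^T$, $p\ge2$, whose covariance matrix $\mathbf\Sigma=(\sigma_{uv})$ is sparse. Bickel and Levina [1] and Rothman et al. [2] estimated $\mathbf\Sigma$ by thresholding the sample covariance matrix. Cai and Liu [3] let the threshold adapt to each entry, and Cai and Zhang [4] treated incomplete sub-Gaussian samples.

Under heavy tails, Avella-Medina et al. [5] replaced the sample covariance matrix by a pilot estimator, that is, a matrix whose entries are all accurate with high probability. Li and Wang [6] extended this approach to incomplete data, in the following setting. Write $S_{iu}=1$ if $X_{iu}$ is observed and $S_{iu}=0$ otherwise.

**Assumption 1.1** (Missing completely at random)**.** *The array $\mathbf S=(S_{iu})$ is independent of $(\mathbf X_1,\dots,\mathbf X_n)$.*

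The rates depend on $\mathbf S$, so we condition on it throughout, as in [4]. Put

$$n^*_{uv}=\sum_{i=1}^nS_{iu}S_{iv},\qquad n^*_{\min}=\min_{u,v}n^*_{uv},\qquad r_{uv}=\sqrt{\frac{\log p}{n^*_{uv}}},\qquad r=\sqrt{\frac{\log p}{n^*_{\min}}}.$$

Then $\sqrt{(\log p)/n}\le r_{uu}\le r_{uv}\le r$.

We give a simpler proof of the main results of [6], Theorems 3.1 and 4.1, which keep their numbers here. The original proof introduces three events to control the pilot estimator and the random thresholds. It then splits each expected loss into a good part and a bad part, and a further lemma bounds three integrals over the bad event.

Short deterministic arguments are known on the event that a common, nonrandom threshold dominates all entrywise errors; see Rigollet and Tsybakov [7, Theorem 2] and Wainwright [8, Section 6.5]. From the latter we borrow the idea of dominating the error entrywise by a fixed matrix. These arguments say nothing outside that event. For adaptive thresholds, bounds in expectation have required a second argument and a polynomial lower bound on $p$; see [3, Proposition 1], [4, Theorem 3.1] and [6, Section 4]. The first two of these results concern the squared loss under light tails.

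Our proof needs no second argument. We compare the thresholded matrix with a random target, equal to $\mathbf\Sigma$ when the pilot estimator succeeds and to the pilot estimator itself when it fails. The pilot estimator is *always* within the threshold of this target, so the usual thresholding inequality applies to every sample. The result has the form

$$\text{loss}\ \le\ \text{constant}\times\text{sparsity}\times(r+R),$$

where the remainder $R$ is the same for all losses and vanishes when the pilot estimator succeeds.

Section 2 recalls generalized pilot estimators and verifies the two examples of [6]. Section 3 proves the above inequality and the rates in probability, and Section 4 gives the rates in expectation. The proofs of the two main theorems use nothing from Section 2 except Definition 2.1. The Appendix bounds the moments of the two examples.

## 2. Generalized pilot estimator

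**Definition 2.1.** *Let $\tilde{\mathbf\Sigma}^*=(\tilde\sigma^*_{uv})$ be a symmetric matrix computed from the observed data, with errors $e_{uv}=\tilde\sigma^*_{uv}-\sigma_{uv}$. It is a generalized pilot estimator of order $L>0$ if there are constants $C_0,a>0$ such that*

$$\mathbb P(B)\le ap^{-L},\qquad\text{where}\quad B=\{|e_{uv}|\ge C_0r_{uv}\text{ for some }u,v\}.\tag{2.1}$$

This is Definition 2.1 of [6], with $L$ and the implied constant made explicit.

The examples are built from two scalar estimators. Let $Y,Y_1,\dots,Y_m$ be i.i.d. with mean $\mu$ and $\mathbb EY^2\le\zeta^2$, where $\zeta>0$. For $t>0$, set

$$\alpha=\zeta\sqrt{m/t},\qquad\varepsilon=\zeta\sqrt{t/m},\qquad\psi(x)=\max\{-1,\min\{x,1\}\}.$$

The *Huber mean* is a root $\theta$ of $\sum_i\psi((Y_i-\theta)/\alpha)=0$, chosen by any fixed measurable rule. The *truncated mean* is $m^{-1}\sum_iY_i\mathbf 1\{|Y_i|\le\alpha\}$.

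Their deviation bounds are known; see Fan et al. [9, Theorem 5] and Bubeck et al. [10, Lemma 1]. The exponential moment method of Catoni [11] gives both at once.

**Lemma 2.1.** *If $m\ge9t$, then either estimator $\hat\mu$ satisfies $\mathbb P\{|\hat\mu-\mu|\ge3\varepsilon\}\le2\exp(-t)$.*

*Proof.* Let $\phi(x)=\psi(x)$ for the Huber mean and $\phi(x)=x\mathbf 1\{|x|\le1\}$ for the truncated mean. In both cases $\phi$ is odd and $\exp\phi(x)\le1+x+x^2$. This is standard for $|x|\le1$, while the left side is at most $3$ for $x>1$ and at most $1$ for $x<-1$.

Put $g(\theta)=(\alpha/m)\sum_i\phi((Y_i-\theta)/\alpha)$. Whenever $\mathbb E(Y-\theta)^2\le2\zeta^2$, independence gives

$$\mathbb E\exp\{\pm mg(\theta)/\alpha\}\le\exp\{\pm m(\mu-\theta)/\alpha+2t\}.$$

Since $m\varepsilon/\alpha=t$, Markov's inequality yields, for each sign,

$$\mathbb P\{\pm(g(\theta)+\theta-\mu)\ge3\varepsilon\}\le\exp(-t).$$

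For the truncated mean, take $\theta=0$. For the Huber mean, take $\theta=\mu\pm3\varepsilon$, which is allowed because $9\varepsilon^2\le\zeta^2$. Then $g(\mu+3\varepsilon)<0<g(\mu-3\varepsilon)$ with probability at least $1-2\exp(-t)$. On this event, every root of the nonincreasing function $g$ lies strictly between the two points. □

Suppose now that $\max_u\mathbb E|X_u|^4\le k^4$, and take $t=(2+L)\log p$. Apply either estimator to the observed values of $X_u$ with $\zeta=k$, and to those of $X_uX_v$ with $\zeta=k^2$. Call the results $\tilde\mu^*_u$ and $\tilde\mu^*_{uv}$, and put

$$\tilde\sigma^*_{uv}=\tilde\mu^*_{uv}-\tilde\mu^*_u\tilde\mu^*_v.$$

This gives the *generalized Huber estimator* and the *generalized truncated mean estimator* of [6].

**Theorem 2.1.** *Suppose that Assumption 1.1 holds, $\max_u\mathbb E|X_u|^4\le k^4$ and $9(2+L)r^2\le1$. Then both estimators satisfy (2.1) with $a=4$ and $C_0=12k^2\sqrt{2+L}$.*

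*Proof.* Write $\Delta_u=|\tilde\mu^*_u-\mathbb EX_u|$ and $\Delta_{uv}=|\tilde\mu^*_{uv}-\mathbb E(X_uX_v)|$. Since $|\mathbb EX_u|\le k$,

$$|e_{uv}|\le\Delta_{uv}+k\Delta_u+k\Delta_v+\Delta_u\Delta_v.\tag{2.2}$$

Let $b_{uv}=3\sqrt{2+L}\,r_{uv}\le1$. By Assumption 1.1, Lemma 2.1 applies to each of the at most $2p^2$ scalar estimators. Hence, outside an event of probability at most $4p^{-L}$, we have $\Delta_{uv}<k^2b_{uv}$ and $\Delta_u,\Delta_v<kb_{uv}$ for all $u,v$. Then (2.2) gives $|e_{uv}|<4k^2b_{uv}=C_0r_{uv}$. □

## 3. Convergence rates in terms of probability

We use the thresholding rules of [3, 4, 6].

**Definition 3.1.** *The functions $\tau_\lambda:\mathbb R\to\mathbb R$, $\lambda>0$, are thresholding functions if, for some constant $c_0>0$,*

*(i) $\tau_\lambda(z)=0$ whenever $|z|\le\lambda$;*

*(ii) $|\tau_\lambda(z)-z|\le\lambda$ for all $z$;*

*(iii) $|\tau_\lambda(z)|\le c_0|y|$ whenever $|z-y|\le\lambda$.*

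Set $\tau_0(z)=z$. By the triangle inequality, (ii) and (iii) give the standard bound

$$|\tau_\lambda(z)-y|\le\min\{2\lambda,(1+c_0)|y|\}\qquad\text{whenever }|z-y|\le\lambda.\tag{3.1}$$

Let $\tilde{\mathbf\Sigma}^*$ be any generalized pilot estimator of order $L$, and suppose that $\min_u\sigma_{uu}\ge\gamma>0$. The estimator of [6] is

$$\hat{\mathbf\Sigma}=\big(\tau_{\lambda_{uv}}(\tilde\sigma^*_{uv})\big)_{p\times p},\qquad\lambda_{uv}=\delta r_{uv}\sqrt{|\tilde\sigma^*_{uu}\tilde\sigma^*_{vv}|},\tag{3.2}$$

with $\delta=\sqrt2C_0/\gamma$. We allow any fixed $\delta\ge\sqrt2C_0/\gamma$. The absolute value is absent from [6]. It only makes (3.2) meaningful for every sample, since a pilot estimator need not have a positive diagonal (see Ke et al. [12, Section 1.1]).

Sparsity is measured by the matrix $\mathbf W=(w_{uv})$, where

$$w_{uv}=\min\left\{\sqrt{\sigma_{uu}\sigma_{vv}},\ \frac{|\sigma_{uv}|}{\sqrt{(\log p)/n}}\right\}.$$

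For $q=1,2$, define the norm $N_q(\mathbf A)=\max_v(\sum_u|a_{uv}|^q)^{1/q}$, which is nondecreasing in each $|a_{uv}|$. The parameter class of [4, 6] is

$$\mathcal H(s_{n,p})=\{\mathbf\Sigma>0:N_1(\mathbf W)\le s_{n,p}\}.$$

Let $\mathcal H_M(s_{n,p})$ be its subclass with $\max_u\sigma_{uu}\le M$. There $w_{uv}\le M$, so

$$N_1(\mathbf W)\le s_{n,p}\ \text{ on }\mathcal H(s_{n,p}),\qquad N_2(\mathbf W)\le\sqrt{Ms_{n,p}}\ \text{ on }\mathcal H_M(s_{n,p}).\tag{3.3}$$

Write $\|\cdot\|_\omega$ for the $l_\omega$-operator norm and $\|\cdot\|_F$ for the Frobenius norm. Every symmetric matrix satisfies the elementary inequalities

$$\|\mathbf A\|_2\le\|\mathbf A\|_1=N_1(\mathbf A),\qquad p^{-1/2}\|\mathbf A\|_F\le N_2(\mathbf A)\le N_1(\mathbf A).\tag{3.4}$$

Both main theorems come from the next lemma, which involves no probability.

**Lemma 3.1.** *Suppose that $\min_u\sigma_{uu}\ge\gamma>0$ and $r\le\min\{1,\gamma/(4C_0)\}$. Let $R=N_1(\tilde{\mathbf\Sigma}^*-\mathbf\Sigma)\mathbf 1_B$. Then, for every sample,*

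$$N_q(\hat{\mathbf\Sigma}-\mathbf\Sigma)\le C_1N_q(\mathbf W)\,(r+R),\qquad q=1,2,\tag{3.5}$$

*where $C_1$ depends only on $c_0$, $\delta$ and $\gamma$.*

*Proof.* Put $d_{uv}=e_{uv}\mathbf 1_B$ and $y_{uv}=\sigma_{uv}+d_{uv}$. Then $|\tilde\sigma^*_{uv}-y_{uv}|\le\lambda_{uv}$ always. Indeed, the left side is zero on $B$. Off $B$, every $\tilde\sigma^*_{uu}$ is at least $3\gamma/4>\gamma/\sqrt2$, so $\lambda_{uv}\ge C_0r_{uv}>|e_{uv}|$. Thus (3.1) applies with $y=y_{uv}$ and gives

$$|\tau_{\lambda_{uv}}(\tilde\sigma^*_{uv})-\sigma_{uv}|\le\min\{2\lambda_{uv},(1+c_0)|\sigma_{uv}|\}+(2+c_0)|d_{uv}|.\tag{3.6}$$

For every sample, $|\tilde\sigma^*_{uu}|\le\sigma_{uu}+C_0r+R\le(2+R/\gamma)\sigma_{uu}$. Since $\sqrt{(\log p)/n}\le r_{uv}\le r\le1$, we obtain

$$\lambda_{uv}\le\delta(2r+R/\gamma)\sqrt{\sigma_{uu}\sigma_{vv}},\qquad|\sigma_{uv}|\le r\,\frac{|\sigma_{uv}|}{\sqrt{(\log p)/n}}.$$

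The minimum in (3.6) is therefore at most $K(r+R)w_{uv}$, where $K=\max\{4\delta,2\delta/\gamma,1+c_0\}$. Taking norms gives

$$N_q(\hat{\mathbf\Sigma}-\mathbf\Sigma)\le K(r+R)N_q(\mathbf W)+(2+c_0)R.$$

Finally, $N_q(\mathbf W)\ge w_{11}=\sigma_{11}\ge\gamma$, so (3.5) holds with $C_1=K+(2+c_0)/\gamma$. □

Below, infima and suprema run over all distributions that satisfy the hypotheses with the same constants. The assumption $\log p=o(n^*_{\min})$ is used only to ensure that eventually $r\le\min\{1,\gamma/(4C_0)\}$. The conclusions hold as soon as this is so.

**Theorem 3.1.** *Let $\hat{\mathbf\Sigma}$ be given by (3.2) for a generalized pilot estimator of order $L$. Suppose that Assumption 1.1 holds, $\min_u\sigma_{uu}\ge\gamma>0$ and $\log p=o(n^*_{\min})$. Then*

$$(i)\quad\inf_{\mathcal H(s_{n,p})}\mathbb P\left\{\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2\le C_1s_{n,p}\sqrt{\frac{\log p}{n^*_{\min}}}\right\}\ge1-ap^{-L};$$

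$$(ii)\quad\inf_{\mathcal H(s_{n,p})}\mathbb P\left\{\frac1{\sqrt p}\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F\le C_1s_{n,p}\sqrt{\frac{\log p}{n^*_{\min}}}\right\}\ge1-ap^{-L};$$

$$(iii)\quad\inf_{\mathcal H_M(s_{n,p})}\mathbb P\left\{\frac1{\sqrt p}\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F\le C_1\sqrt{\frac{Ms_{n,p}\log p}{n^*_{\min}}}\right\}\ge1-ap^{-L}.$$

*Proof.* By (2.1), $R=0$ with probability at least $1-ap^{-L}$. Apply (3.3)–(3.5), with $q=1$ for (i) and (ii), and with $q=2$ for (iii). □

**Remark 3.1.** When $R=0$, the proof of Lemma 3.1 is a condensed form of the familiar entrywise argument, as in [6, Lemma 3.1]. What is added here is the target $y_{uv}$ and the bound on $\lambda_{uv}$ in terms of $R$. Together they make that argument valid on the whole sample space.

## 4. Convergence rates in terms of expectation

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the fixed constants in the hypotheses, and not on $n$, $p$, $\mathbf S$ or $s_{n,p}$.

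**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.1, assume one of the following for a constant $M_0$:*

*(a) $\max_{u,v}\mathbb Ee_{uv}^2\le M_0$, and $p\ge(n^*_{\min})^\xi$ and $L\ge3+1/\xi$ for some $\xi>0$;*

*(b) $\max_{u,v}\mathbb Ee_{uv}^2\le M_0r^2$ and $L\ge3$.*

*Then*

$$(i)\quad\sup_{\mathcal H(s_{n,p})}\mathbb E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2\lesssim s_{n,p}\sqrt{\frac{\log p}{n^*_{\min}}};$$

$$(ii)\quad\sup_{\mathcal H(s_{n,p})}\mathbb E\frac1{\sqrt p}\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F\lesssim s_{n,p}\sqrt{\frac{\log p}{n^*_{\min}}};$$

$$(iii)\quad\sup_{\mathcal H_M(s_{n,p})}\mathbb E\frac1{\sqrt p}\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F\lesssim\sqrt{\frac{Ms_{n,p}\log p}{n^*_{\min}}}.$$

*Proof.* We have $N_1(\tilde{\mathbf\Sigma}^*-\mathbf\Sigma)^2\le p\sum_{u,v}e_{uv}^2$. The Cauchy–Schwarz inequality therefore gives

$$(\mathbb ER)^2\le\mathbb P(B)\cdot p\sum_{u,v}\mathbb Ee_{uv}^2\le ap^{3-L}\max_{u,v}\mathbb Ee_{uv}^2.$$

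The right side is at most $aM_0/n^*_{\min}\le aM_0r^2/\log2$ under (a), and at most $aM_0r^2$ under (b). Hence $\mathbb ER\lesssim r$. Take expectations in (3.5) and use (3.3) and (3.4). □

**Remark 4.1.** Case (a) contains Theorem 4.1 of [6]. There the value $L=3+1/\xi$, which determines $\delta$, is fixed in the proof of Lemma 4.1. The further hypothesis $s_{n,p}\gtrsim1$ of that theorem is automatic, because $s_{n,p}\ge w_{11}\ge\gamma$.

**Remark 4.2.** For symmetric $\mathbf A$ and $1\le\omega\le\infty$, Riesz–Thorin interpolation gives $\|\mathbf A\|_\omega\le N_1(\mathbf A)$. Part (i) of each theorem thus holds for every $l_\omega$-operator norm, which recovers Remarks 3.2 and 4.2 of [6].

**Remark 4.3.** By Proposition A.1 below, both estimators of Theorem 2.1 satisfy (b) when $L\ge3$. For them, the bounds in expectation hold under Assumption 1.1, bounded fourth moments, $\min_u\sigma_{uu}\ge\gamma$ and $\log p=o(n^*_{\min})$. The condition $p\ge(n^*_{\min})^\xi$ is not needed.

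## 5. Conclusions

All six rates of Li and Wang follow from (3.5). Its remainder $R$ is zero with high probability, which gives Theorem 3.1, and has mean $O(r)$, which gives Theorem 4.1. The proof uses only the event in the definition of a pilot estimator, and it handles the three losses together.

## Appendix

This appendix is needed only for Remark 4.3. In [6], the bound $\mathbb Ee_{uv}^2\lesssim1$ is proved for the truncated mean estimator. The Huber estimator is treated there only when $\alpha$ exceeds the range of the sample, in which case the Huber mean equals the sample mean. The following result covers both estimators without that restriction.

**Proposition A.1.** *Under the hypotheses of Theorem 2.1, both estimators satisfy*

$$(\mathbb Ee_{uv}^2)^{1/2}\le54k^2\sqrt{2+L}\,r_{uv}.$$

*Proof.* In the scalar setting of Section 2, let $\bar Y$ be the sample mean and $h(y)=\min\{|y|,y^2/\alpha\}$. We first show that

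$$|\hat\mu-\bar Y|\le\frac1m\sum_ih(Y_i).\tag{A.1}$$

For the truncated mean, this follows from $|y|\mathbf 1\{|y|>\alpha\}\le h(y)$. The Huber mean minimizes the convex function $\theta\mapsto\sum_i\rho(Y_i-\theta)$, where $\rho(x)=\int_0^x\psi(s/\alpha)\,ds$. Moreover,

$$|x-\alpha\psi(x/\alpha)|=(|x|-\alpha)_+\le\rho(x)\le h(x).$$

Using first $\sum_i\psi((Y_i-\hat\mu)/\alpha)=0$ and then minimality, we get

$$m|\bar Y-\hat\mu|\le\sum_i\rho(Y_i-\hat\mu)\le\sum_i\rho(Y_i)\le\sum_ih(Y_i),$$

which is (A.1).

An average of $m$ i.i.d. centered variables satisfies $\mathbb E\bar Z^2=\mathbb EZ^2/m$ and $\mathbb E\bar Z^4\le3\mathbb EZ^4/m^2$. Let $\nu\in\{2,4\}$, and suppose that $\|Y\|_{L^\nu}\le\zeta$ and $t\ge1$. Both $Y-\mu$ and $h(Y)-\mathbb Eh(Y)$ have $L^\nu$ norm at most $2\zeta$, and $\mathbb Eh(Y)\le\zeta^2/\alpha=\varepsilon$. Hence (A.1) gives

$$\|\hat\mu-\mu\|_{L^\nu}\le\varepsilon+4\cdot3^{1/4}\zeta/\sqrt m\le7\varepsilon.$$

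Since $t=(2+L)\log p>1$, this applies to $X_u$ with $\nu=4$ and to $X_uX_v$ with $\nu=2$. In the notation of the proof of Theorem 2.1,

$$\|\Delta_u\|_{L^4},\ \|\Delta_v\|_{L^4}\le3kb_{uv},\qquad\|\Delta_{uv}\|_{L^2}\le3k^2b_{uv}.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$\|e_{uv}\|_{L^2}\le9k^2b_{uv}+9k^2b_{uv}^2\le18k^2b_{uv}=54k^2\sqrt{2+L}\,r_{uv}.\qquad\square$$
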